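# Convex Duality and the Loss of Strong Solutions at Zeno Times for a Partially Elastic Stochastic Impact System

Claude

*Autonomous unpublished manuscript*

***Abstract*— We examine convex duality when the resets of a stochastic hybrid system accumulate in finite time. The system is a particle on a half-line, driven by white noise and a controlled force, which rebounds with restitution coefficient $c$. The data are bounded and uniformly continuous, the force is Lipschitz in the state and affine in a bounded input, and the cost is convex in the input. For every $c\in[0,1]$, the upper envelope of smooth subsolutions equals both the value of the occupation measure program and the optimal cost under state feedback. For inputs adapted to the noise there is a threshold $c_*=e^{-\pi/\sqrt3}$. If $c\ge c_*$, duality holds from every state except rest at the wall. If $0<c<c_*$, it fails from every state for a ball with bounded thrust, quadratic input cost and any nonconstant terminal cost. The cause is that, for $0<c<c_*$, the impact equation has no strong solution under any bounded force. The strong problem for $c=0$ is not settled.**

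## I. Introduction

Convex duality represents an optimal cost as the value of a linear program over occupation measures, and as the supremum of smooth subsolutions of a Hamilton-Jacobi problem. It goes back to Vinter and Lewis [1] and, for diffusions, to Fleming and Vermes [2]. Pakniyat and Vasudevan [3] formulate it for diffusions killed at a boundary, with inputs adapted to the driving Wiener process. They close by proposing to push the leaving measure forward through a reset map. This would treat stochastic hybrid systems with no condition relating the noise to the switching surface.

The main obstacle to this proposal is Zeno behavior, the accumulation of resets in finite time. For deterministic hybrid systems it is excluded in [4], and the number of resets is capped in [5]. Kurtz and Stockbridge [6] represent solutions of linear programs with singular terms by martingale problems. Such a representation does not say whether inputs adapted to the noise achieve the same cost. For Lipschitz Itô equations with continuous costs, they do [7].

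The standard Zeno system is the bouncing ball. Under a white noise force, McKean's formulas [8] imply that impacts accumulate exactly when the restitution coefficient is below

$$c_*:=e^{-\pi/\sqrt3}\approx0.163,$$

as observed by Cornell, Swift and Bray [9]. Bertoin [10] for $c=0$, and Jacob [11], [12] for $c>0$, proved that the motion from rest at the wall exists and is unique in law. This contrasts with nonuniqueness under smooth deterministic forces [13]. To our knowledge, it has remained open whether the motion is a function of the noise.

The first objective of this paper is to show that, for $0<c<c_*$, it is not, whatever bounded force is added (Theorem 3.4). The phenomenon of Tsirelson's path-dependent example [14] thus occurs in an elementary mechanical model, from every initial state. The second objective is to decide the proposal of [3] for this model when $c>0$. Under the assumptions of Section II, the convex program is exact for state feedback (Theorem 4.4). From a state other than rest at the wall, it is exact for all problems with noise-adapted inputs if and only if $c\ge c_*$ (Theorem 5.3).

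The mechanism is that two balls driven by the same noise, landing a time $\delta$ apart, leave the wall with velocities about $\sqrt\delta$ apart. A ball leaving a Zeno point passes through infinitely many such amplifications. To exploit this we use the conditionally independent copies of Yamada and Watanabe [15] and the idea of testing a solution by slightly resampling its noise (see [16]). The duality proof uses Krylov's shaking of coefficients [17] and a weak convergence argument in the manner of [18].

Section II states the problem and the results we quote. Section III treats the strong formulation, Section IV the weak formulation, and Section V the gap between them. Section VI gives concluding remarks.

## II. Problem Statement

### A. Executions

Let $X=[0,\infty)\times\mathbb R$, with interior $X^0$ and coordinates $(q,p)$ for height and velocity. Fix $T>0$, $c\in[0,1]$ and an initial state $x=(q_0,p_0)\in X$, with $p_0\ge0$ if $q_0=0$.

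A *solution with drift $a$* is an adapted càdlàg process $x_s=(q_s,p_s)\in X$, $s\ge0$, on some filtered space $(\Omega,\mathcal F_\infty,\mathcal F_s,P)$, such that

$$
q_s=q_0+\int_0^sp_r\,dr,\qquad p_s=p_0+\int_0^sa_r\,dr+w_s+K_s, \tag{1}
$$

$$
K_s=-(1+c)\sum_{0<r\le s}p_{r-}\,\mathbb I_{\{q_r=0\}}<\infty . \tag{2}
$$

Here $w$ is an $(\mathcal F_s)$-Wiener process, and $a$ is progressively measurable, bounded by a constant $M$, and zero after $T$. Thus $p_r=-cp_{r-}$ at every contact with the wall. The solution is *strong* if it is adapted to the augmented filtration of $w$. We write $\zeta$ for the first time at which $x_s=0$.

The following assumptions hold throughout. The input set $U\subset\mathbb R^m$ is compact and convex. The functions $f(s,y,u)$, $l(s,y,u)$ and $L(y)$ are bounded and uniformly continuous. The force $f$ is Lipschitz in $y$ and affine in $u$, and $l$ is convex in $u$.

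An *execution* is a solution with $a_s=f(s,x_s,u_s)$ on $[0,T]$, for a progressively measurable $U$-valued input $u$. Its cost is

$$J=\mathbb E\Big\{\int_0^Tl(s,x_s,u_s)\,ds+L(x_T)\Big\}.$$

### B. Value Functions

The *strong value* $V$ is the infimum of $J$ over executions whose input is adapted to $w$, as in [3]. Only the input is restricted, so every continuation beyond $\zeta$ that satisfies (1)–(2) is allowed. The *feedback value* $V_{\rm fb}$ is the infimum over executions with $u_s=k(s,x_s)$ for a Borel map $k$.

For $v\in C_b^2([0,T]\times X)$ define

$$\mathscr A^uv=v_s+p\,v_q+f(s,y,u)\,v_p+\tfrac12v_{pp},\qquad \mathscr Rv(s,p)=v(s,0,-cp)-v(s,0,p)\quad(p<0).$$

We call $v$ a *subsolution* if

$$\mathscr A^uv+l\ge0\ \text{ for all }u\in U,\qquad \mathscr Rv\ge0,\qquad v(T,\cdot)\le L. \tag{3}$$

Let $W$ be the supremum of $v(0,x)$ over subsolutions. The hybrid version of [3, Theorem 4.5] is the assertion $V=W$.

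### C. The Uncontrolled Process

A *free flight* is a solution of $dq=p\,ds$, $dp=dw$ in $\mathbb R^2$. We quote two results.

**(F1)** For $a=0$, a solution of (1)–(2) exists and its law is unique [10]–[12]. It suffices to know this for $x=0$, since the trajectory up to $\zeta$ is determined by $w$.

**(F2)** A free flight started away from the origin never hits it. Started at $(0,1)$, it first returns to the wall at a time $\tau$ with $P(\tau>t)\asymp t^{-1/4}$ for $t\ge1$. Its landing speed $Y$ has density $\frac3{2\pi}\frac{y^{3/2}}{1+y^3}$ on $(0,\infty)$ [8], [19].

We also use the *support property* of this Gaussian process: it charges every $C^1$-neighborhood of every $C^1$ path $q$ with the given initial state. The same holds conditionally on the final state, for paths ending there.

For a solution with drift $a$, put $B_s=w_s+\int_0^sa_r\,dr$, and let $P^0$ be the Girsanov measure under which $B$ is a Wiener process. Under $P^0$ the trajectory has the law in (F1). The Cauchy–Schwarz inequality gives, for every event $E$,

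$$P(E)\le CP^0(E)^{1/2},\qquad P^0(E)\le CP(E)^{1/2},\qquad C=e^{M^2T/2}. \tag{4}$$

Conversely, Girsanov's theorem provides an execution for every feedback.

The time spent at the wall is zero. Indeed, $p=0$ at all but countably many contacts, and the occupation formula applies to $p$. On $\{q_s>0\}$ the trajectory has been a free flight since some rational time. Hence, for $s>0$, the law of $x_s$ restricted to $X^0$ is absolutely continuous, and by the support property it charges every nonempty open set.

A *takeoff* is a time $S$ with $q_S=0<p_S$, and $p_S$ is its *speed*. Its *apex* $\sigma$ is the next zero of $p$, and $(S,\sigma]$ is its *ascent*. The driftless equation is invariant under $(s,q,p)\mapsto(r^2s,r^3q,rp)$. Under $P^0$, consecutive takeoff speeds therefore satisfy $\nu_{n+1}=cY_n\nu_n$, with independent copies $Y_n$ of $Y$. By (F2),

$$\mathbb EY^\beta=\frac1{2\cos(\pi(1+\beta)/3)}\quad(0\le\beta<\tfrac12),\qquad \mathbb E\log Y=\frac\pi{\sqrt3}.$$

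If $c\ge c_*$ and $x\ne0$, then $\nu_n\ge1$ infinitely often. The flight durations then have an infinite sum, so impacts do not accumulate and $\zeta=\infty$.

If $0<c<c_*$, then $\nu_n\to0$ geometrically and $\zeta<\infty$. The first landing can be early and slow, so scaling gives

$$P^0(\zeta<t)>0\qquad\text{for every }t>0. \tag{5}$$

In this case there is a unique $\beta\in(0,\frac12)$ with $\mathbb E(cY)^\beta=1$. Cramér's ruin estimate [20, Ch. XII] gives

$$C^{-1}(\nu_0/R)^\beta\le P^0\big(\sup\nolimits_n\nu_n\ge R\big)\le(\nu_0/R)^\beta,\qquad 0<\nu_0\le R. \tag{6}$$

## III. Strong Formulation

### A. Above the Critical Coefficient

*Lemma 3.1:* If $c\ge c_*$ and $x\ne0$, every execution has $J\ge V$.

*Proof:* For any input, solve the equation pathwise from one impact to the next. Since $\zeta=\infty$, this defines the trajectory as a measurable nonanticipative function of $(w,u)$.

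Suppose first that $u$ is constant on the intervals of a deterministic finite partition. By successive conditional sampling, the law of $(w,u)$ can be realized with each value of $u$ a function of the past of $w$ and of uniform variables independent of $w$. Conditioning on these variables gives $J\ge V$.

A general input is an almost sure limit in $L^2[0,T]$ of such inputs. Its trajectory has finitely many impacts in $[0,T]$, all with nonzero speed and none at $T$. By Gronwall's inequality and induction over the impacts, the approximating trajectories converge at all times other than these impacts. Hence the costs converge. ■

### B. Departure from the Origin

In the rest of this section $0<c<c_*$. Let $S_R$ be the first takeoff after $\zeta$ with speed at least $R$, and let $\sigma_R$ be its apex.

*Lemma 3.2:* Almost surely, no excursion of $q$ away from zero starts with zero velocity. Every takeoff after $\zeta$ is preceded by an infinite chain of consecutive takeoffs whose speeds tend to zero, and $\sigma_R\downarrow\zeta$ as $R\downarrow0$.

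*Proof:* Work under $P^0$ and put $\|(q,p)\|=\max\{q^{1/3},|p|\}$. An *attempt* starts when $\|x_s\|$ reaches $\varepsilon$ after a visit to the origin, and ends at the next such visit. Impacts do not increase $\|x_s\|$, so an attempt starts with $\|x_s\|=\varepsilon$.

Its first landing speed exceeds $\varepsilon/2$ with probability bounded below. To see this, scale to $\varepsilon=1$ and keep the noise near the path $s\mapsto-s$. By (6), the expected number of attempts started before $S_R$ is at most $C(R/\varepsilon)^\beta$.

The first flight of an attempt lasts longer than $d$ with probability at most $C\varepsilon^{1/2}d^{-1/4}$. Indeed, flight durations are monotone in both coordinates, and a flight from $(0,\varepsilon)$ reaches a state above $(\varepsilon^3,\varepsilon)$ with fixed positive probability, so (F2) applies.

An excursion longer than $d$ that starts at the origin before $S_R$ produces such a flight for all small $\varepsilon$. Its probability is at most $\liminf_{\varepsilon\to0} C_{R,d}\,\varepsilon^{1/2-\beta}=0$. Letting $R\to\infty$ and $d\to0$ proves the first claim.

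Each takeoff after $\zeta$ ends an excursion, which must itself begin with a takeoff. The speeds along this backward chain are summable by (2). Finally, no time is spent at the wall, so disjoint excursions accumulate at $\zeta$ from the right. This gives $\sigma_R\downarrow\zeta$. ■

### C. Resampling the Noise

Fix a solution with drift $a$. We identify a trajectory with the continuous function $q$, which determines $p$ and $K$. Let $\pi(w,\cdot)$ be the conditional law of $q$ given the whole path $w$. Because $w$ is an $(\mathcal F_s)$-Wiener process, the restriction of $\pi(w,\cdot)$ to $[0,s]$ depends only on $w|_{[0,s]}$.

The *twin* $\tilde q$ is drawn from $\pi(w,\cdot)$, conditionally independently of $\mathcal F_\infty$ given $w$. For a strong solution, $\tilde q=q$.

We approximate the twin as follows. Let $I_\varepsilon$ be the union of the ascents of all takeoffs with speed at most $\varepsilon$. With an independent Wiener process $\hat w$, put

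$$w'=\int\mathbb I_{I_\varepsilon^c}\,dw+\int\mathbb I_{I_\varepsilon}\,d\hat w .$$

This is a Wiener process. Conditionally on $\mathcal F_\infty$ and $\hat w$, draw $q'$ from $\pi(w',\cdot)$. Then $x'=(q',p')$ satisfies (1)–(2) with noise $w'$ and a drift $|a'|\le M$.

Let $(\mathcal G_s)$ be the usual augmentation of the filtration generated by $(\mathcal F_s)$, $\hat w$ and $q'$. Since $\pi$ is nonanticipative, $w$ is a Wiener process for $(\mathcal G_s)$, and $\hat w$ is one for $(\mathcal G_s\vee\mathcal F_\infty)$. Extend $P^0$ using the same $\mathcal F_\infty$-measurable density. Under $P^0$ both statements hold with $B$ in place of $w$.

Write $D=q'-q$ and $\dot D=p'-p$. Outside $I_\varepsilon$,

$$d\dot D=(a'-a)\,ds+dK'-dK. \tag{7}$$

A takeoff of the original trajectory, with speed $\nu$ and apex $\sigma$, is called *separated* if

$$\nu^{-3}|D_\sigma|+\nu^{-1}|\dot D_\sigma|\ge\nu^{1/2}. \tag{8}$$

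It is called *bad* in either of two cases:

(i) $\nu\le\varepsilon$ and it is not separated;

(ii) it is separated, while the next takeoff has speed above $\varepsilon$ and is not separated.

### D. Amplification at an Impact

*Lemma 3.3:* There are $C,\alpha>0$, depending only on $c$ and $M$, such that every takeoff $S$ that is an $(\mathcal F_s)$-stopping time satisfies

$$P^0(S\text{ is bad}\mid\mathcal G_S)\le Cp_S^{\,\alpha}.$$

*Proof:* Put $\delta=p_S^{1/2}$, which we may assume small. Shift $S$ to $0$ and rescale so that the takeoff speed is $1$. The drifts are now bounded by $M\delta^2$, and (8) reads $|D_\sigma|+|\dot D_\sigma|\ge\delta$. Let $\tau$ be the next landing time, $Y$ the landing speed, and $\sigma'$ the following apex.

Let $\lambda=\delta^\theta$. In this proof $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants and fixed powers of $\lambda$. Only finitely many powers occur, so we can fix $\theta>0$ so small that all hidden factors lie between $\delta^{1/100}$ and $\delta^{-1/100}$ for small $\delta$.

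*Step 1: a regular event.* Let $G$ be the event that

- $\sigma'\le1/\lambda$ and $Y\ge\lambda$;
- $|B_s-B_r|\le\lambda^{-1}|s-r|^{2/5}$ on $[0,2/\lambda]$;
- $q_s>\lambda$ at every $s<\tau$ with $p_s=0$.

By (F2) and the law of Brownian hitting times, $\mathbb E^0(\sigma')^{1/5}<\infty$. The Hölder bound fails with probability at most $C\lambda^{9/10}$, by scaling and Markov's inequality. From a state $(q,0)$ with $q\le\lambda$, the landing speed is below $\lambda^{1/6}$ with probability at least $\frac12$. So the third condition fails with probability at most $2P^0(Y\le\lambda^{1/6})\le C\lambda^{5/12}$. Altogether, $P^0(G^c)\le C\lambda^{1/5}$.

Let $x^-$ and $x^+$ be the free flights driven by $B$ that pass through $(0,-Y)$ and $(0,cY)$ at time $\tau$, extended in both time directions. On $G$ their velocities are $O(1)$. With $t_1=(c\lambda^2/2)^{5/2}$,

$$p^-_s\le-Y/2,\qquad p_s^+\ge cY/2\qquad\text{for }|s-\tau|\le t_1. \tag{9}$$

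In particular $\sigma<\tau-t_1$ and $\tau+t_1<\sigma'$. Moreover,

$$q\gtrsim1\quad\text{on }[\sigma,\tau-t_1]\cup[\tau+t_1,\sigma']. \tag{10}$$

On the first interval, the minimum of $q$ occurs at a zero of $p$ or at the right endpoint. On the second, $q$ increases.

*Step 2: case (i).* On $G$ we have $\sigma>\delta$. Except with probability at most $C\delta$, the oscillation of $\hat w$ on $[\sigma-\delta,\sigma]$ is at most $1$. If the takeoff is not separated, then $q'_\sigma\ge\lambda-\delta$ and $|p'_\sigma|<\delta$. Following $x'$ backward shows that it has no contact in $[\sigma-\delta,\sigma]$. Hence

$$|p'_{\sigma-\delta}+\hat w_\sigma-\hat w_{\sigma-\delta}|\le2\delta .$$

Since $\sigma$ is $\mathcal F_\infty$-measurable, the increment is Gaussian with variance $\delta$, independent of $p'_{\sigma-\delta}$. Thus case (i) occurs on $G$ with probability at most $C\delta^{1/2}$.

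*Step 3: the geometry of case (ii).* Suppose that $G$ and (ii) occur. Then (7) holds on $[\sigma,\sigma']$, and $|D_{\sigma'}|+|\dot D_{\sigma'}|\lesssim\delta$.

Follow $x'$ backward from $\sigma'$. Until it meets the wall, $|x'-x^+|\lesssim\delta$. By (9) and (10), it meets the wall at a time $\tau'$ with $|\tau'-\tau|\lesssim\delta$, and $p'_{\tau'}=cY+O(\delta^{2/5})$. Since $c>0$, we get $p'_{\tau'-}=-Y+O(\delta^{2/5})$.

Continuing backward, $|x'-x^-|\lesssim\delta^{2/5}$ until the next contact. There is none in $[\tau-t_1,\tau')$, where $p'<0$, and none in $[\sigma,\tau-t_1]$, by (10). So $\tau'$ is the only contact of $x'$ in $[\sigma,\sigma']$. Applying the impact law to both trajectories gives

$$\dot D_{\sigma'}=-c\dot D_\sigma-(1+c)(B_{\tau'}-B_\tau)+O(\delta^2). \tag{11}$$

Let $\rho$ be the first time after $\sigma$ at which either trajectory touches the wall. Put $\vartheta=|D_\rho|/|p_{\rho-}|$, with $\vartheta=0$ if $p_{\rho-}=0$. These are defined on the whole space: $\rho$ is a stopping time and $\vartheta$ is $\mathcal G_\rho$-measurable.

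On our event $\rho=\tau\wedge\tau'$. The later particle falls the distance $|D_\rho|$ at speed $Y+O(\delta^{2/5})$. Therefore $\vartheta\lesssim\delta$ and $|\tau-\tau'|=\vartheta+O(\delta^{7/5})$. The Hölder bound and (11) now give

$$\Big|\,|B_{\rho+\vartheta}-B_\rho|-\tfrac c{1+c}|\dot D_\sigma|\,\Big|\lesssim\delta^{14/25}. \tag{12}$$

*Step 4: the probability of case (ii).* Given $\mathcal G_\rho$, the increment in (12) is Gaussian with variance $\vartheta$. So the probability that (12) holds with $\vartheta\ge\delta^{26/25}$ is $\lesssim\delta^{1/25}$.

If instead $\vartheta<\delta^{26/25}$, then

$$|D_\sigma+\dot D_\sigma(\rho-\sigma)|\lesssim\delta^{26/25}.$$

Together with $|D_\sigma|+|\dot D_\sigma|\ge\delta$, this forces $|\dot D_\sigma|\gtrsim\delta$. The $\mathcal G_\sigma$-measurable time $t_*=\sigma-D_\sigma/\dot D_\sigma$ then satisfies $|\tau-t_*|\lesssim\delta^{1/25}$. Hence $t_*>\sigma$ and $|q^-_{t_*}|\lesssim\delta^{1/25}$.

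Given $\mathcal G_\sigma$, the variable $q^-_{t_*}$ is Gaussian with mean $q_\sigma>\lambda$. Whatever its variance, its density on $[-\lambda/2,\lambda/2]$ is at most $C/\lambda$. This alternative therefore also has probability $\lesssim\delta^{1/25}$.

Each bound obtained is a positive power of $\delta$, which proves the lemma. ■

### E. Nonexistence of Strong Solutions

*Theorem 3.4:* Let $0<c<c_*$ and $t>0$. There is a function $\varpi$ with $\varpi(0+)=0$, depending only on $c,M,T,t,x$, such that every solution with drift bounded by $M$ and its twin satisfy

$$P^0\Big(\zeta<t,\ \sup_{s\le t}|q_s-\tilde q_s|<d\Big)\le\varpi(d). \tag{13}$$

Consequently, almost surely, the conditional law of $q|_{[0,t]}$ given $w$ has no atom at a path with $\zeta<t$. No solution with bounded drift is strong, from any initial state.

*Proof:* Let $\varepsilon<R<1$, and suppose that $S_R$ is finite and not separated. By Lemma 3.2, the chain leading to $S_R$ contains a last takeoff with speed at most $\varepsilon$. Either that takeoff is bad of type (i), or it or a later takeoff before $S_R$ is bad of type (ii). So some bad takeoff in $(\zeta,S_R)$ is followed by speed at least $R$ before the next visit to the origin.

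Consider a takeoff $S$ with speed $\nu<R$, and let $\nu',\nu''$ be the next two speeds. Whether $S$ is bad is known by the takeoff with speed $\nu''$. Choose $r>1$ with $r\beta<\frac12$. By (6), Hölder's inequality and Lemma 3.3, the conditional probability that $S$ is bad and leads to speed $R$ is at most

$$\mathbb E^0\Big\{\mathbb I_{\{S\text{ bad}\}}\Big(\frac{\nu'\vee\nu''}R\Big)^\beta\ \Big|\ \mathcal G_S\Big\}\le C\Big(\frac\nu R\Big)^\beta\nu^{\alpha'},\qquad\alpha'=\alpha\Big(1-\frac1r\Big).$$

The expected number of takeoffs in $(\zeta,S_R)$ with speed in $[2^{-j-1}R,2^{-j}R)$ is at most $C2^{j\beta}$. Indeed, by (6), each chain entering this range goes on to speed $R$ with conditional probability at least $C^{-1}2^{-j\beta}$. Its expected number of visits to the range is bounded, because $\log\nu_n$ is a transient random walk. Enumerating these takeoffs by stopping times and summing over $j\ge0$ gives

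$$P^0(S_R\text{ is finite and not separated})\le CR^{\alpha'}, \tag{14}$$

uniformly in $\varepsilon$.

Now suppose that $S_R$ is separated. Its ascent is not resampled. On the second half of the ascent, either $x'$ touches the wall, where $|D|=q$ is bounded below, or $|\ddot D|\le2M$ throughout. In the latter case (8) bounds $\sup|D|$ from below. Thus $\sup_{s\le\sigma_R}|D_s|\ge\Theta_R$, where $\Theta_R>0$ depends only on $q$, $R$ and $M$. Set $\Theta_R=1$ if $S_R=\infty$. Then (13) holds with $q'$ in place of $\tilde q$, for

$$\varpi(d)=\inf_{R}\big\{CR^{\alpha'}+P^0(\zeta<t\le\sigma_R)+P^0(\Theta_R<d)\big\},$$

with the infimum restricted for now to $R\in(\varepsilon,1)$.

Let $\varepsilon\downarrow0$. The sets $I_\varepsilon$ decrease to the empty set, so $w'\to w$ locally uniformly in probability. Under $P$ both have the Wiener law. By Lusin's theorem, $\pi(w',\cdot)\to\pi(w,\cdot)$ weakly in probability, and hence almost surely along a subsequence. For fixed $q$, the event in (13) is open in the second path. The portmanteau theorem and Fatou's lemma give (13), with the infimum taken over $R\in(0,1)$.

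By (F1), $\varpi$ does not depend on the solution. By Lemma 3.2, $\varpi(0+)=0$. Hence $P(\zeta<t,\ q=\tilde q\text{ on }[0,t])=0$, which is the statement about atoms. The last assertion follows from (5). ■

## IV. Weak Formulation

In this section $c\in[0,1]$ is arbitrary.

### A. Weak Problem

The weak problem minimizes $\langle l,\mu\rangle+\langle L,\kappa\rangle$ subject to

$$\langle v(T,\cdot),\kappa\rangle=v(0,x)+\langle\mathscr Av,\mu\rangle+\langle\mathscr Rv,\eta\rangle\qquad\text{for all }v\in C_b^2. \tag{15}$$

Here $\mu$ and $\kappa$ are finite nonnegative measures on $[0,T]\times X\times U$ and on $X$. The impact measure $\eta\ge0$ on $[0,T]\times(-\infty,0)$ may have infinite mass, but must satisfy $\int|p|\,d\eta<\infty$.

For an execution, put $\Lambda=|p_0|+\sup_{s\le T}|B_s|$. On $[0,T]$ we have $p\ge-\Lambda$, so the velocity after any contact is at most $\Lambda$. It follows that

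$$|p_s|\le3\Lambda,\qquad K_T\le4\Lambda. \tag{16}$$

By (16) and Itô's formula, the occupation, impact and terminal measures of an execution satisfy (15). Testing (15) with subsolutions gives

$$W\le\text{value of the weak problem}\le J\qquad\text{for every execution}. \tag{17}$$

### B. Absence of a Continuous Reaction

A limit of many small impacts could in principle be a continuous reaction of the wall, to which (F1) would not apply. The next lemma excludes this.

*Lemma 4.1:* Suppose that (1) holds on $[0,T]$ with $q\ge0$, a bounded drift, and an adapted nondecreasing càdlàg process $K$ with $K_0=0$. Suppose that $dK$ is carried by $Z=\{s:q_s=0\}$ and that $p_s=-cp_{s-}$ at every jump. Then (2) holds on $[0,T]$ almost surely.

*Proof:* Work under $P^0$. A contact before $T$ with $p_{s-}<0$ must be a jump, since $q\ge0$. Such a contact at $T$ has probability zero, since it ends a free flight begun at a rational time. It remains to show that the continuous part $K^c$ vanishes.

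Let $S_1$ be the first point of $Z$, and $S_{j+1}$ the first point of $Z$ not before $S_j+h$. If $S_j<T$, then $p_{S_j}\ge0$, so

$$q_{S_j+r}\ge\int_0^r(B_{S_j+r'}-B_{S_j})\,dr'.$$

By (F2) and scaling, the right side is positive for all $r\in[h,T]$ with conditional probability at least $C^{-1}h^{1/4}$. Hence $Z$ is covered by $N_h$ intervals of length $h$, with $\mathbb E^0N_h\le Ch^{-1/4}$.

The measure $dK^c$ is carried by times at which $p=0$. Between two such times the increments of $K$ and $-B$ agree. Thus $K^c_T\le Hh^{1/3}N_h$, where $H<\infty$ is the $\frac13$-Hölder constant of $B$ on $[0,T]$. This bound tends to zero in probability as $h\to0$. ■

### C. Construction of Smooth Subsolutions

Extend $f,l,L$ to all times and to $\mathbb R^2$ by nearest-point projection. For $\varepsilon\in(0,1)$, let $m_\varepsilon\ge\varepsilon$ bound the change in $f$ and $l$ when each of $s,q,p$ changes by at most $\varepsilon$. We can take $m_\varepsilon\to0$.

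A *move* replaces $(q,p)$ by $(q,\bar p)$, where

$$|q|<\varepsilon,\qquad \bar p>p,\qquad|\bar p+cp|<2\varepsilon.$$

For $0<h\le\varepsilon$, set $F(s,y)=L(y)$ when $s\ge T$. For $s<T$, define recursively

$$F(s,y)=\inf\Big\{h\,l(s,z,u)+h\,\psi(z)+\mathbb EF\big(s+h,\ z+hb+(0,w_h)\big)\Big\}. \tag{18}$$

The infimum is over states $z=(q,p)$ reached from $y$ by finitely many moves (possibly none), inputs $u\in U$, and vectors $b\in(p,f(s,z,u))+[-m_\varepsilon,m_\varepsilon]^2$. The penalty is $\psi(z)=\varepsilon^{-1/2}\min\{1,(q+\varepsilon)^-\}$.

Moves are defined by open conditions. By induction, $F$ is upper semicontinuous on each strip $T-jh\le s<T-(j-1)h$, and the infimum may be restricted to a countable set of choices. So $F$ is Borel and admits nearly optimal Borel selections.

Let $v^0(s,y)$ be the average of $F(s-e_0,y+e)$ against a smooth probability density supported in $(0,\varepsilon)\times(-\varepsilon,\varepsilon)^2$.

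*Lemma 4.2:* One can choose $h=h(\varepsilon)$ so that $v^0(0,x)\le W+o(1)$ as $\varepsilon\to0$.

*Proof:* For $s\ge0$, the function $v^0$ and its derivatives up to order four are bounded by a constant $C_\varepsilon$ independent of $h$.

Fix $(s,y,u)\in[0,T]\times X\times U$. The vector $b=(p,f(s,y,u))$ is admissible at every shifted point $(s-e_0,y+e)$, and the penalty vanishes there. Average (18) with this choice and expand in $h$ to obtain

$$\mathscr A^uv^0+l\ge-m_\varepsilon-C_\varepsilon h(1+p^2).$$

For $p<0$, the passage from $(0,p)+e$ to $(0,-cp)+e$ is a move, so $\mathscr Rv^0\ge0$. Making no moves during the remaining time, which is at most $2\varepsilon$, gives $v^0(T,y)\le L(y)+o(1)(1+p^2)$ uniformly in $y$.

The function $\Phi=-e^{(\|f\|_\infty+2)(T-s)}(1+p^2)$ satisfies

$$\mathscr A^u\Phi\ge1+p^2,\qquad\mathscr R\Phi\ge0,\qquad\Phi(T,\cdot)=-(1+p^2).$$

Choose $h$ with $C_\varepsilon h\to0$. Then $v^1=v^0+\gamma_\varepsilon\Phi$ satisfies (3) for suitable $\gamma_\varepsilon\to0$.

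To make it bounded, let $v_*=-\|L\|_\infty-(T-s)\|l\|_\infty$, which is a subsolution. Take a smooth convex $\chi$ with $0\le\chi'\le1$ and $(r-\varepsilon)^+\le\chi(r)\le r^+$. Then $v=v_*+\chi(v^1-v_*)$ satisfies (3), by convexity and monotonicity of $\chi$. It equals $v_*$ for large $|p|$, so $v\in C_b^2$. Finally, $v(0,x)\ge v^0(0,x)-o(1)$. ■

*Lemma 4.3:* There is an execution with $J\le W$.

*Proof:* Choose a shifted point with $F(-e_0,x+e)\le v^0(0,x)$, and run an $\varepsilon$-optimal policy for (18) from there. Its expected cost, including the penalty, is at most $W+o(1)$.

Shift its initial time to zero, take its noise from a Wiener process, and interpolate. This gives a piecewise linear $q^\varepsilon$ and

$$p^\varepsilon=p^\varepsilon_0+B^\varepsilon+K^\varepsilon$$

on a horizon tending to $T$. Here $B^\varepsilon$ is a Wiener process plus a bounded drift, and $K^\varepsilon$ sums the moves. The argument for (16) applies up to $O(\varepsilon)$. Also, $\dot q^\varepsilon-p^\varepsilon\to0$ uniformly in probability.

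The family is therefore tight, with the uniform topology for the continuous paths, weak convergence for $dK^\varepsilon$, and the weak $L^2$ topology for the inputs. Pass to an almost surely convergent Skorokhod representation of a subsequence. The limiting noise is a Wiener process for the joint filtration, because independence of future increments passes to the limit.

We have $p^\varepsilon\to p$ at almost every time and at the final time. Since $f$ is affine in $u$, the limit satisfies (1) with $a_s=f(s,x_s,u_s)$. Since $l$ is convex in $u$, its cost is at most $W$. The penalty forces $q\ge0$, and the definition of a move forces $dK$ to be carried by $\{q=0\}$.

Consider an atom of $dK$ at $s$ and a short time window around it. Let $o(1)$ denote errors that vanish as $\varepsilon\to0$ and then the window shrinks. The first move in the window starts at $p_{s-}+o(1)$ and ends at $-cp_{s-}+o(1)$. It is upward, so $p_{s-}\le0$. Afterwards $p^\varepsilon\ge-cp_{s-}-o(1)\ge-o(1)$, so any later move ends at a velocity at most $o(1)$. Hence $p_s=-cp_{s-}$. In particular, there is no atom at time zero.

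Lemma 4.1 now gives (2). Continuing after $T$ by (F1) yields the required execution. ■

### D. Equivalence of the Weak and Feedback Problems

*Theorem 4.4:* For every $c\in[0,1]$ and every initial state,

$$W=\text{value of the weak problem}=\min_{\text{executions}}J=V_{\rm fb}.$$

*Proof:* The first two equalities, and $W\le V_{\rm fb}$, follow from (17) and Lemma 4.3.

Take subsolutions $v^j$ with $v^j(0,x)\to W$. By the truncation in Lemma 4.2 we may assume $v^j\ge v_*$. Applying (17) from other initial points then gives $|v^j|\le C_0$, uniformly in $j$. Let $k^j(s,y)$ be a Borel minimizer of $\mathscr A^uv^j+l$, and put

$$A^j=\int_0^T\min_{u}(\mathscr A^uv^j+l)(s,x_s)\,ds+L(x_T)-v^j(T,x_T)+\sum_{\text{impacts }s\le T}\mathscr Rv^j(s,p_{s-})\ \ge0 .$$

Along the optimal execution, Itô's formula gives $\mathbb EA^j\le W-v^j(0,x)\to0$. Since $A^j$ is a functional of the trajectory, (F1) and (4) show that $A^j\to0$ in probability also along the executions with feedback $k^j$. Along those executions,

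$$A^j=\int_0^Tl\,ds+L(x_T)-v^j(0,x)-\int_0^Tv^j_p\,dw. \tag{19}$$

Itô's formula for $(v^j+C_0)^2$, together with (3), bounds $\mathbb E\int_0^T|v_p^j|^2ds$ uniformly in $j$. So $A^j$ is bounded in $L^2$, and $\mathbb EA^j\to0$. By (19), the costs of the feedbacks $k^j$ tend to $W$. ■

## V. The Gap between the Weak and Strong Problems

### A. Functions of the State

Theorem 3.4 shows that the noise does not determine the trajectory. The next lemma transfers this to each nonconstant function of the state.

*Lemma 5.1:* Let $c>0$, and let $x_s,\tilde x_s$ be driftless solutions for the same filtration and the same Wiener process. Suppose that they differ on $[0,t]$ with positive probability. If $\phi$ is bounded and Borel and $\phi(x_t)=\phi(\tilde x_t)$ almost surely, then $\phi$ is constant Lebesgue-almost everywhere.

*Proof:* For some $s<t$, with positive probability the two states at time $s$ are distinct points of $X^0$. Condition on such a pair. Until the next impact, $\tilde q-q$ is a nonzero affine function $E$. Exchanging the solutions if necessary, assume $E>0$ on an open interval $I\subset(s,t)$.

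By the support property, with positive probability the first impact belongs to the first solution alone, with its time and speed $(\rho,Y)$ in any prescribed open subset of $I\times(0,\infty)$. If no further impact occurs up to time $t$, then

$$\tilde x_t-x_t=\xi(\rho,Y):=\big(E(t)-(1+c)Y(t-\rho),\ \dot E-(1+c)Y\big).$$

Given the past at $\rho$, the law of $x_t$ on the event of no further impact has a density. By the support property of the conditioned flight, this density is positive at every $z$ with $z,z+\xi\in X^0$.

Let $\Pi$ be the set of $\xi\in\mathbb R^2$ such that $\phi(z)=\phi(z+\xi)$ for almost every $z$ with $z,z+\xi\in X^0$. It is closed, by continuity of translations in $L^1_{\rm loc}$. The preceding argument shows that $\Pi$ contains the image of $I\times(0,\infty)$ under $\xi$, which is open.

For every $z\in X^0$, at least one of $z\pm\xi$ lies in $X^0$. By Fubini's theorem, $\phi$ is almost everywhere constant near each point of $X^0$. Since $X^0$ is connected, the lemma follows. ■

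### B. A Gap for Every Nonconstant Terminal Cost

*Theorem 5.2:* Let $0<c<c_*$, $U=[-1,1]$, $f=u-g$ with a constant $g\in\mathbb R$, and $l=\frac12u^2$. Let $L$ be bounded, uniformly continuous and nonconstant. Then $W<V$ for every $T>0$ and every initial state.

*Proof:* Suppose that $V=W$. Take executions with noise-adapted inputs $u^k$, trajectories $x^k$ and costs $J_k\to W$. Take subsolutions $v^j$ with $v^j(0,x)\to W$.

*Step 1: the inputs approach a feedback.* Let $\hat u(z)$ be the projection of $-z$ onto $U$, and put $\phi^j=\hat u(v^j_p)$. By (3) and strong convexity in $u$,

$$\mathscr A^uv^j+l\ge\tfrac12|u-\phi^j|^2 .$$

Itô's formula gives

$$\mathbb E\int_0^T|u^k_s-\phi^j(s,x^k_s)|^2ds\le2\big(J_k-v^j(0,x)\big). \tag{20}$$

Let $\mu^0(ds,dy)=ds\,P^0(x_s\in dy)$. This measure does not depend on the execution, and it is absolutely continuous. The integrands in (20) are bounded, so (4) shows that $(\phi^j)$ is Cauchy in $L^2(\mu^0)$. Its limit $\phi$, taken Borel and $U$-valued, satisfies

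$$\mathbb E^0\int_0^T|u_s^k-\phi(s,x^k_s)|^2ds\to0. \tag{21}$$

*Step 2: the feedback does not depend on the state.* Let $\tilde x^k$ be the twin of $x^k$. The drift $u^k-g$ and the Girsanov density are functions of $w$. Hence, under $P^0$, both trajectories are driftless solutions for the same Wiener process $B^k$, and (21) holds for both.

The pairs $(q^k,B^k)$ and $(\tilde q^k,B^k)$ all have the law given by (F1). Along a subsequence, $(q^k,\tilde q^k,B^k)$ therefore converges in law to a triple $(q,\tilde q,B)$ with the same two marginals. The process $B$ is a Wiener process for the joint filtration.

The map $q\mapsto\phi(\cdot,x_\cdot)\in L^2[0,T]$ is Borel. Since the marginals are fixed, Lusin's theorem allows us to pass to the limit through this map. By (21), for almost every $t$,

$$\phi(t,x_t)=\phi(t,\tilde x_t)\quad\text{almost surely}.$$

On the other hand, (5) and (13) give, for each $t>0$ and sufficiently small $d$,

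$$P^0\Big(\sup_{s\le t}|q^k_s-\tilde q^k_s|\ge d\Big)\ge P^0(\zeta<t)-\varpi(d)>0,$$

uniformly in $k$. The event is closed, so the bound holds in the limit. By Lemma 5.1, $\phi(t,\cdot)$ equals a constant $u^*(t)$ almost everywhere, for almost every $t$.

By (21) and convergence of the Girsanov densities, $J_k$ tends to the cost of the deterministic input $u^*$. Thus $u^*$ has cost $W$.

*Step 3: a deterministic input cannot be optimal.* Work along the execution of $u^*$. By Itô's formula and (3),

$$\int_0^Tl\,ds+L(x_T)-v^j(0,x)-\int_0^Tv_p^j\,dw$$

is nonnegative, and its mean $W-v^j(0,x)$ tends to zero. Hence

$$\int_0^Tv_p^j\,dw\to L(x_T)-\mathbb EL(x_T)\quad\text{in }L^1.$$

By Doob's inequality, these continuous martingales converge uniformly in probability. Their integrands therefore converge in $L^2[0,T]$, in probability, to a process $Z$. The martingale $N=\int Z\,dw$ is bounded, $N_T=L(x_T)-\mathbb EL(x_T)$, and $\hat u(Z_s)=u^*(s)$ almost everywhere.

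It follows that $\langle N\rangle_T\ge\int_0^T|u^*|^2ds$ almost surely. If this constant were positive, the Dambis–Dubins–Schwarz theorem would give a Brownian motion bounded by a constant on a fixed nontrivial interval, which is impossible. So $u^*=0$, whence $Z=0$ and $L(x_T)$ is almost surely constant. The law of $x_T$ charges every nonempty open subset of $X^0$, so $L$ is constant, a contradiction. ■

Combining Lemma 3.1 with Theorems 4.4 and 5.2 gives the threshold.

*Theorem 5.3:* Let $0<c\le1$, $T>0$ and $x\ne0$. The identity

$$V=\sup\big\{v(0,x):\ v\in C_b^2,\ \ \mathscr Av+l\ge0,\ \ \mathscr Rv\ge0,\ \ v(T,\cdot)\le L\big\}$$

holds for all data satisfying the assumptions of Section II if and only if $c\ge e^{-\pi/\sqrt3}$. With $V_{\rm fb}$ in place of $V$, it holds for all $c\in[0,1]$ and all initial states.

## VI. Concluding Remarks

For this system, pushing the leaving measure through the reset map does give an exact convex program, provided the impact measure may have infinite mass. The program describes the feedback problem. For $0<c<c_*$, the state after a Zeno time carries information that the noise does not, and in the problems of Theorem 5.2 this information always lowers the cost.

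The plastic case $c=0$ is covered by Theorem 4.4, but not by Theorems 3.4 and 5.2. There an excursion leaves the origin without a chain of rebounds, so Lemma 3.3 does not apply, and we do not know whether Bertoin's solution is strong. We have also treated only one degree of freedom, bounded inputs, and impacts that carry no cost. Systems with several contacts are the natural next case.
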